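# The Limits of Solve-Free Backpropagation for Implicit ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian-Free Backpropagation (JFB) trains an implicit network without solving a linear system for each sample. We study how much better a backward pass of this kind can be, for a dense ReLU layer of width $n$ whose weight matrix has norm at most $\gamma<1$. A *solve-free scheme of depth $k$* caches arbitrary functions of the weights. It then approximates the inverse Jacobian by polynomials of degree $k$ in the cached numbers, with coefficients that may depend arbitrarily on the activation pattern. For fixed $k$, $n\to\infty$, and a cache of between $n^2$ and $n^{2+o(1)}$ numbers, we prove that the best worst-case error is within a factor of four of

$$\frac{\gamma}{1-\gamma^2}\,\rho^k,\qquad \rho=\frac{\gamma}{1+\sqrt{1-\gamma^2}}.$$

A tuned Peaceman–Rachford iteration attains this bound. In the same regime, the largest condition number that permits a descent guarantee uniform in $n$ is $\rho^{-2k}$, up to factors depending only on $\gamma$. Finally, with a cache of size $O(n^2)$, descent on every two-sample batch requires depth $2^{\Omega(n)}$, even when each sample is perfectly conditioned.

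---

An implicit network obtains its latent variable from a fixed point equation. A standard example is

$$u^\star=T_\Theta(u^\star;d)\triangleq W\sigma(u^\star)+Q_\Theta(d),\tag{1}$$

where $d$ is the input and $\sigma$ is a ReLU or leaky ReLU. The gradient of a loss $\ell(u^\star)$ with respect to the weights $\Theta$ is

$$g=MJ^{-\top}v,\qquad J=I-\frac{\partial T_\Theta}{\partial u},\quad M=\Big(\frac{\partial T_\Theta}{\partial\Theta}\Big)^{\!\top},\quad v=\nabla\ell(u^\star).\tag{2}$$

Wu Fung et al. (2022) introduced JFB, which replaces $J^{-1}$ by the identity. Their descent theorem concerns a single sample. It assumes that $T_\Theta$ is a $\gamma$-contraction and that the condition number satisfies $\kappa(M^\top M)\le1/\gamma$. Adding $k$ terms of the Neumann series reduces the error by a factor $\gamma^k$ and relaxes the conditioning requirement accordingly (Geng et al. 2021; Bolte, Pauwels, and Vaiter 2023).

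There is more room for improvement than this suggests. In (1), $J$ depends on the sample only through the signs of $u^\star$. Any function of $W$, such as an inverse, a factorization or a learned preconditioner, can be computed once and shared by all samples. This raises three questions:

- How accurate can a backward pass be with unlimited preprocessing but no per-sample solve?
- How far can such a pass relax the conditioning assumption of JFB?
- Can it extend the descent guarantee from samples to batches?

Our main contribution is a set of lower bounds that answer these questions in the polynomial model of Section 2, in the worst case over wide dense layers. With memory comparable to that of $W$, preprocessing improves the rate at moderate depth from $\gamma$ to an explicit constant $\rho$, and no further (Theorem 3.1). For ReLU and $\gamma$ near one, $\rho\approx1-\sqrt{2(1-\gamma)}$. The same constant governs the conditioning needed for descent (Theorem 3.2). For ReLU, we also find the trade-off between memory and depth at very high accuracy (Theorem 3.3). It implies that a guarantee for all batches costs exponential depth when the cache has size $O(n^2)$ (Corollary 3.1).

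## 1 Why Solve-Free Schemes?

We first give three reasons to study this class.

**It contains the usual shortcuts.** JFB has depth zero. Truncated Neumann series (Liao et al. 2018) and phantom gradients evaluated at the fixed point (Geng et al. 2021) are polynomials in $W$. The Peaceman–Rachford backward pass of Winston and Kolter (2020) reuses one matrix inverse across the batch. More generally, the class contains every pass made of $k$ multiplications by precomputed matrices, interleaved with linear maps determined by the activation pattern.

**Preprocessing adds real power.** A cached inverse contains infinitely many powers of $W$, so counting Neumann terms gives no lower bound. A scheme may also mix coordinates in ways that depend on the whole pattern, so counting uses of the activation mask gives none either.

**Oracle bounds do not apply.** Lower bounds for linear systems and fixed points usually hide the operator behind queries (Dereziński, Epperly, and Meyer 2026; Jang and Ryu 2026). Here the preprocessing reads all of $W$ and has unlimited time and precision.

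The results have two limitations.

**Excluded methods.** The per-sample computation may not divide by quantities that depend on $W$, branch on them, or reuse forward iterates. This excludes conjugate gradients, GMRES, Broyden's method and SHINE (Ramzi et al. 2022).

**Worst-case weights.** The bounds range over all dense $W$ with $\|W\|\le\gamma$. They do not say how a scheme behaves on convolutional or trained weights.

## 2 Solve-Free Formulation

Vector norms are Euclidean and matrix norms are spectral. The readout is held fixed and absorbed into $\ell$.

**Assumption 2.1.** The layer is (1), with $W\in\mathbb R^{n\times n}$, $\|W\|\le\gamma$, and $\sigma(x)=\max(x,\lambda x)$ applied entrywise. The constants $\gamma\in(0,1)$ and $\lambda\in[0,1)$ are fixed. No coordinate of $u^\star$ is zero.

This assumption holds throughout. The *pattern* of a sample is $z=\operatorname{sign}(u^\star)\in\{\pm1\}^n$. Let $Z=\operatorname{diag}(z)$, and let $D_z$ be diagonal with entry $1$ where $z_i=1$ and $\lambda$ elsewhere. Then

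$$J=J_z(W)=I-WD_z,\qquad \|J\|\le1+\gamma,\qquad\|J^{-1}\|\le\frac1{1-\gamma}.$$

**Definition 2.1.** A *$(P,k)$-scheme* consists of an arbitrary map $\mathcal C:\{W:\|W\|\le\gamma\}\to\mathbb R^P$ and, for each pattern $z$, an $n\times n$ matrix $\Gamma_z$ of real polynomials of total degree at most $k$ in $P$ variables. It replaces (2) by

$$\hat g=MG^\top v,\qquad G=G_z(W)\triangleq\Gamma_z(\mathcal C(W)).$$

We call $P$ the *cache size* and $k$ the *depth*. The *error* of the scheme is $\sup_{W,z}\|G_z(W)-J_z(W)^{-1}\|$. The infimum of the errors of all $(P,k)$-schemes is denoted by $E_n(P,k)$.

The cache map need not be continuous, and the polynomials may have any number of terms.

**Remark 2.1.** The norms and inner product of $g$ and $\hat g$ depend on $M$ only through $H=M^\top M$. Every tuple $(W,z,v,H)$ with $H\succ0$ occurs in a network. For small $s>0$, take

$$Q_\Theta(d)=d+\big(H-\|\sigma(sz)\|^2I\big)^{1/2}\theta,\qquad d=s\big(z-W\sigma(z)\big),\qquad\ell(u)=\langle v,u\rangle,$$

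with $\Theta=(W,\theta)$. At $\theta=0$ we have $u^\star=sz$ and $M^\top M=H$.

Two constants will appear repeatedly:

$$c=\tanh\frac{\operatorname{artanh}\gamma+\operatorname{artanh}(\lambda\gamma)}2,\qquad \rho=\tanh\frac{\operatorname{artanh}\gamma-\operatorname{artanh}(\lambda\gamma)}2.$$

They satisfy $0<\rho\le c<\gamma$ and

$$\gamma=\frac{c+\rho}{1+c\rho},\qquad\lambda\gamma=\frac{c-\rho}{1-c\rho},\qquad\frac{\gamma}{1-\gamma^2}=\frac{(1+c\rho)(c+\rho)}{(1-c^2)(1-\rho^2)}.\tag{3}$$

For ReLU, $c=\rho=\gamma/(1+\sqrt{1-\gamma^2})$. The following $(n^2,k)$-scheme will match our lower bounds.

> **Algorithm 1: Cached backward pass of depth $k\ge1$**
>
> 1. Once for each $W$, store $B=(\gamma I-cW)^{-1}(W-c\gamma I)$.
> 2. Given $z$ and $v$, set $w\leftarrow(I+c\rho Z)v/(1-c^2)$ and $y\leftarrow w/(1-\rho^2)$.
> 3. Repeat $k-1$ times: $y\leftarrow w+\rho ZB^\top y$.
> 4. Return $G^\top v=w+(cI+\rho Z)B^\top y$.

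For $k=0$ the algorithm is defined by $G=I/(1-\gamma^2)$, which is JFB with a rescaled step.

**Earlier Splitting Methods.** The idea behind Algorithm 1 is known. For ReLU, $\rho B$ is the reflected resolvent of $I-W$ with step $(1-\gamma^2)^{-1/2}$. The loop is therefore a form of Peaceman–Rachford splitting (Lions and Mercier 1979), which Winston and Kolter (2020) applied to backpropagation. Eyre and Milton (1999) used a similar change of variable for two-phase composites. The initialization comes from the classical best polynomial approximation of a geometric series on a disc. What is new here is the proof that no scheme of comparable size does substantially better.

## 3 Backpropagation

We begin with accuracy. All proofs are in Appendix A. Set

$$\varepsilon_k\triangleq\frac{\gamma}{1-\gamma^2}\,\rho^k.$$

**Theorem 3.1.** *Fix an integer $\alpha\ge1$, and suppose $\sum_{j=1}^{\alpha}n^{j+1}\le P_n\le n^{\alpha+1+o(1)}$.*

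*(a) For all $n$ and $k$, $E_n(P_n,k)\le\varepsilon_{\alpha k}$. For $\alpha=1$, Algorithm 1 achieves this bound.*

*(b) For every fixed $k\ge0$,*
$$\liminf_{n\to\infty}E_n(P_n,k)\ge\tfrac14\,\varepsilon_{\alpha k}.$$

*(c) If $k_n\to\infty$ and $k_n=n^{o(1)}$, then $E_n(P_n,k_n)=\rho^{(\alpha+o(1))k_n}$.*

The main case is $\alpha=1$. At fixed depth and large width, it says that one cached inverse is within a factor of four of the best possible use of $n^{o(1)}$ cached $n\times n$ matrices. The factor does not depend on $\gamma$, $\lambda$ or $k$.

For the lower bound, we choose $W$ so that $B$ routes the neurons along random disjoint paths. The entry of $J^{-1}$ joining two neurons at distance $t$ is then about $\rho^{t-1}$ times the product of the signs between them. A dimension count for one column of $J^{-1}$ only rules out $t>2k$ when $\alpha=1$. We take the tensor product of linearly many columns, which must all share one cache, and this rules out $t>k$.

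We next turn to descent. A scheme *descends at $\kappa$* if $\langle g,\hat g\rangle>0$ for all $W$, $z$, $v\ne0$ and all $M$ of full column rank with $\kappa(M^\top M)\le\kappa$. For $\mu>0$, it descends *$\mu$-uniformly* if the same instances satisfy

$$\langle g,\hat g\rangle\ge\mu\|g\|^2\qquad\text{and}\qquad\|\hat g\|\le\|g\|/\mu.\tag{4}$$

These are the usual conditions under which a descent direction gives a convergence rate.

**Theorem 3.2.** *Fix $k\ge0$ and $\kappa\ge1$, and suppose $P_n\le n^{2+o(1)}$.*

*(a) If $\kappa<(1-\gamma)^2(\gamma\rho^k)^{-2}$, then Algorithm 1 descends $\mu$-uniformly at $\kappa$, for some $\mu>0$ independent of $n$.*

*(b) If $\kappa\ge\frac4{1-\gamma^2}(\gamma\rho^k)^{-2}$, then for every $\mu>0$ and all large $n$, no $(P_n,k)$-scheme descends $\mu$-uniformly at $\kappa$.*

*(c) If $\kappa\ge\frac4{1-\gamma^2}(\gamma\rho^{2k+1})^{-2}$, then for all large $n$, no $(P_n,k)$-scheme descends at $\kappa$.*

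Thus, for wide layers and $n^2\le P_n\le n^{2+o(1)}$, the least depth for uniform descent is

$$\frac{\log\kappa}{2\log(1/\rho)}+O_{\gamma,\lambda}(1).$$

Dropping uniformity saves at most a factor of two in the leading term.

Some restriction on depth is necessary in Theorem 3.1(c). At very large depth, a constant factor of extra memory gives faster than linear convergence. The next theorem finds the exponent.

**Theorem 3.3.** *Let $\lambda=0$, and fix an integer $a\ge1$.*

*(a) Suppose $\log K_n/\log n\to\infty$ and $\log K_n=o(n)$. The least depth of a scheme with cache size $an^2$ and error at most $\exp(-K_n)$ is $K_n^{1/a+o(1)}$.*

*(b) Every $(P,k)$-scheme with $P\ge n^2$ and error zero satisfies*
$$P\log_2\big(\mathrm e(k+1)\big)\ge\big(\tfrac2{27}-o(1)\big)n^3.$$
*Conversely, error zero is attainable with $P=an^2+1$ and $k\le n^{O(1)}2^{n/a}$.*

The schemes that attain these upper bounds have very many terms. They show the strength of the lower bounds and are not meant for practical use.

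For one sample, depth $n-1$ already gives the exact direction of the gradient, since $\operatorname{adj}J=(\det J)J^{-1}$ and $\det J>0$. Two samples are exponentially harder.

**Corollary 3.1.** *Let $\lambda=0$ and $T_\Theta(u;d)=W\sigma(u)+d+\theta$ with $\Theta=(W,\theta)$, so that every sample has $\kappa(M^\top M)=1$. Suppose a $(P,k)$-scheme satisfies $\langle g_1+g_2,\hat g_1+\hat g_2\rangle>0$ for all weights and all pairs of samples with linear losses and $g_1+g_2\neq0$. Then*

$$(P+n^2)\log_2\big(\mathrm e(k+2)\big)\ge\big(\tfrac2{27}-o(1)\big)n^3.$$

*In particular, $P=O(n^2)$ forces $k=2^{\Omega(n)}$, and $k=n^{O(1)}$ forces $P=\Omega(n^3/\log n)$.*

The corollary holds for every $\gamma>0$, however small. Gelphman et al. (2026) prove minibatch convergence of JFB in optimal control under an additional variance bound. The corollary shows that, for general batches, per-sample assumptions remain insufficient for every scheme of polynomial depth and cache size $O(n^2)$.

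**Related Proof Techniques.** The trace estimate in Lemma A.2 is standard for linear widths and random access codes (Nayak 1999). The passage from products to averages follows an idea used by Impagliazzo and Kabanets (2010). The test matrix in the proof of Theorem 3.2 is the extremal case of Wielandt's inequality, and part (c) uses the theorem of Forster (2002). Lemma A.3 is a quantitative relative of the zero-pattern argument of Rónyai, Babai, and Ganapathy (2001). The upper bounds in Theorem 3.3 use Kronecker substitution. We know of no earlier lower bounds for implicit backpropagation that allow unrestricted preprocessing.

## 4 Examples

Table 1 evaluates the bounds for ReLU at target error $10^{-2}$. The Neumann column uses the worst-case error $\gamma^{k+1}/(1-\gamma)$ of the truncated series. The last two columns use Theorem 3.1 with $\alpha=1$.

| $\gamma$ | $\rho$ | Neumann depth | Sufficient for Algorithm 1 | Necessary for any scheme as $n\to\infty$ |
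|---|---|---|---|---|
| 0.9 | 0.627 | 65 | 14 | 11 |
| 0.99 | 0.868 | 916 | 60 | 51 |
| 0.999 | 0.956 | 11507 | 242 | 211 |

*Table 1: Depths computed from the formulas above. These are worst-case bounds, not measurements.*

## 5 Conclusion

For wide dense ReLU layers and $n^{2+o(1)}$ memory, preprocessing reduces the depth per digit of accuracy from order $(1-\gamma)^{-1}$ to order $(1-\gamma)^{-1/2}$. No solve-free scheme of depth $n^{o(1)}$ has a better rate. At fixed depth a conditioning assumption cannot be removed, and with $O(n^2)$ memory a descent guarantee for all batches needs exponential depth. We have not closed the factor of four in Theorem 3.1, the factor of two in depth for non-uniform descent, or the gap between the exponents in Theorem 3.3(b).

# Appendix

## A Proofs

We prove three lemmas and then the results of Section 3, recalling each briefly before its proof. Standard basis vectors are written $e_i$, and Euler's number is $\mathrm e$.

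**Lemma A.1.** *If $\|X\|\le1$ and $-1<s<1$, then $\|(X+sI)(I+sX)^{-1}\|\le1$. The map $W\mapsto B$ of Algorithm 1 is a bijection from $\{\|W\|\le\gamma\}$ onto $\{\|B\|\le1\}$. Moreover,*

$$J_z(W)^{-1}=\frac{I+c\rho Z}{1-c^2}\Big[I+\sum_{t\ge1}\rho^{t-1}(BZ)^t(\rho I+cZ)\Big].\tag{5}$$

*Proof.* The first claim follows from

$$\|(I+sX)x\|^2-\|(X+sI)x\|^2=(1-s^2)\big(\|x\|^2-\|Xx\|^2\big)\ge0.$$

The maps with $s=c$ and $s=-c$ are mutually inverse. This gives the bijection, with $W=\gamma(I+cB)^{-1}(B+cI)$.

By (3), $\gamma D_z=(cI+\rho Z)(I+c\rho Z)^{-1}$. Therefore

$$(I+cB)\,J\,(I+c\rho Z)=(I+cB)(I+c\rho Z)-(B+cI)(cI+\rho Z)=(1-c^2)(I-\rho BZ),$$

and so

$$J^{-1}=\frac{I+c\rho Z}{1-c^2}\,(I-\rho BZ)^{-1}(I+cB).$$

Since $Z^2=I$, we have $I+cB=(I-\rho BZ)+BZ(\rho I+cZ)$. Substituting this and expanding the inverse gives (5). ∎

**The hard weights.** Given $L\ge1$, let $N=\lfloor n/(L+1)\rfloor\ge1$ and fix disjoint sets $V_0,\dots,V_L$ of $N$ neurons each. Let $\pi$ consist of independent uniformly random bijections $V_{s}\to V_{s+1}$ for $0\le s<L$. Define $Be_i=e_{\pi(i)}$ for $i\in V_0\cup\dots\cup V_{L-1}$, and $Be_i=0$ otherwise. Then $\|B\|=1$, and Lemma A.1 gives a corresponding $W_\pi$ with $\|W_\pi\|\le\gamma$.

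For $i\in V_s$ and $1\le t\le L-s$, put

$$\chi_{i,t}(z)=\prod_{r=1}^{t-1}z_{\pi^r(i)}.$$

Since $(BZ)^te_i=z_i\chi_{i,t}(z)e_{\pi^t(i)}$, formula (5) gives

$$\big(J_z(W_\pi)^{-1}\big)_{ji}=\frac{(1+c\rho z_j)(c+\rho z_i)}{1-c^2}\,\rho^{t-1}\chi_{i,t}(z)\qquad\text{for }j=\pi^t(i).\tag{6}$$

The diagonal entry $(j,j)$ is $(1+c\rho z_j)/(1-c^2)$, and all remaining entries vanish. For uniformly random $z$, it follows that

$$\mathbb E_z\Big[\chi_{i,t}(z)\big(J_z(W_\pi)^{-1}\big)_{\pi^t(i),i}\Big]=\frac{c\rho^{t-1}}{1-c^2}.\tag{7}$$

The next lemma bounds the same correlations for a scheme.

**Lemma A.2.** *Consider a $(P,k)$-scheme with $\|G_z(W_\pi)\|\le\Lambda$ for all $z$ and $\pi$. Fix $s\ge0$ and $t\ge1$ with $s+t\le L$. For $i\in V_s$ and $1\le m\le N$, define*

$$\tau_i(\pi)=\frac1\Lambda\,\mathbb E_z\big[\chi_{i,t}(z)\,G_z(W_\pi)_{\pi^t(i),i}\big],\qquad\beta_m=\Big(\mathrm e+\frac{\mathrm eP}m\Big)^k\Big(\frac{\mathrm e}N\Big)^t.$$

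*Then, for every set $S\subseteq V_s$ of size $m$,*

$$\mathbb E_\pi\prod_{i\in S}\tau_i^2\le\beta_m^{\,m}.\tag{8}$$

*Consequently,*

$$\mathbb E_\pi\,\frac1N\sum_{i\in V_s}\tau_i^2\le\frac mN+\beta_m.\tag{9}$$

*Proof.* We place a tensor product of columns in a small subspace (Step 1), compare it with a large orthonormal family (Step 2), and average over $S$ (Step 3).

**Step 1.** Let $\mathcal H$ be the space of functions $\{\pm1\}^n\to\mathbb R^n$, with inner product $\mathbb E_z\langle f(z),f'(z)\rangle$. Define elements of $\mathcal H$, depending on $\pi$, by

$$\psi_i(z)=\Lambda^{-1}G_z(W_\pi)e_i,\qquad\phi_i(z)=\chi_{i,t}(z)\,e_{\pi^t(i)}.$$

Then $\|\psi_i\|\le1$, $\|\phi_i\|=1$ and $\tau_i=\langle\psi_i,\phi_i\rangle$.

Each $\psi_i$ is the value at $\mathcal C(W_\pi)$ of an $\mathcal H$-valued polynomial of degree at most $k$ that does not depend on $\pi$. Hence $\Psi=\bigotimes_{i\in S}\psi_i$ is the value of a fixed $\mathcal H^{\otimes m}$-valued polynomial of degree at most $mk$. Let $\Pi$ be the orthogonal projection onto the span of the coefficients of that polynomial. Then $\Pi\Psi=\Psi$ for every $\pi$, and

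$$\operatorname{tr}\Pi\le\binom{P+mk}{mk}\le\Big(\mathrm e+\frac{\mathrm eP}m\Big)^{mk}.\tag{10}$$

**Step 2.** The vector $\phi_i$ is determined by the path $(\pi(i),\dots,\pi^t(i))$. Two different paths from $i$ have different endpoints or different sets of interior neurons, because the layers are disjoint. In either case the corresponding vectors are orthogonal. Thus $\Phi=\bigotimes_{i\in S}\phi_i$ is uniformly distributed on an orthonormal family of size

$$\big(N(N-1)\cdots(N-m+1)\big)^t\ge(N!)^{mt/N}\ge(N/\mathrm e)^{mt}.$$

We have $\prod_{i\in S}\tau_i^2=\langle\Psi,\Pi\Phi\rangle^2\le\|\Pi\Phi\|^2$. The sum of $\|\Pi\Phi\|^2$ over an orthonormal family is at most $\operatorname{tr}\Pi$. Together with (10), this proves (8).

**Step 3.** Fix $\pi$ and write $A=N^{-1}\sum_i\tau_i^2$. Draw the $m$ elements of $S$ uniformly without replacement. Since $\tau_i^2\le1$, the conditional mean of the next value $\tau_i^2$ is at least $(A-m/N)_+$ at every draw. Hence

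$$\mathbb E_S\prod_{i\in S}\tau_i^2\ge(A-m/N)_+^m.$$

Averaging over $\pi$ and applying (8) and Jensen's inequality gives $\mathbb E_\pi(A-m/N)_+\le\beta_m$. This implies (9). ∎

**Lemma A.3.** *Let $\lambda=0$. There is a constant $C_\gamma$ with the following property. Let $t\ge1$ be an integer with $h=n-2t\ge2$, and put $m=h(h-1)$ and $r=2^t$. If a $(P,k)$-scheme with $P\ge n^2$ has error at most $\exp(-C_\gamma n^4r)$, then*

$$P\log_2\big(\mathrm e(k+1)\big)\ge mt.\tag{11}$$

*Proof.* Suppose (11) fails for a scheme with error $\epsilon\le1$. We construct a polynomial in $W$ that is small when $\|W\|\le\gamma$ (Step 1). We then find a matrix outside this ball at which it is not small (Step 2), and compare the two estimates (Step 3).

**Step 1.** Call neurons $1,\dots,h$ *hubs*, and label the other neurons $l^+,l^-$ for $0\le l<t$. For $p\in\{0,\dots,r-1\}$, let $U_p$ contain $l^+$ and $l^-$ exactly when $2^l$ occurs in the binary expansion of $p$.

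For an ordered pair $\omega=(i,j)$ of distinct hubs, let $z$ be the pattern that is positive exactly on $\{i,j\}\cup U_p$. Define

$$f_{\omega,p}(W)=\big(J_z(W)^{-1}\big)_{ji},\qquad\Delta_{\omega,p}(W)=\det J_z(W),\qquad\hat f_{\omega,p}=(\Gamma_z)_{ji}.$$

There are $r^m$ tuples $\mathbf p=(p_\omega)_\omega$. The corresponding products $\prod_\omega\hat f_{\omega,p_\omega}$ are polynomials of degree at most $mk$ in $P$ variables. Since $m\le P$ and (11) fails, they lie in a space of dimension

$$\binom{P+mk}P\le\big(\mathrm e(k+1)\big)^P<r^m.$$

They therefore satisfy a nontrivial linear relation. Normalize its coefficients so that $|\nu_{\mathbf p}|\le1$ for all $\mathbf p$ and $\nu_{\mathbf q}=1$ for some $\mathbf q$. Put

$$R=\sum_{\mathbf p}\nu_{\mathbf p}\prod_\omega f_{\omega,p_\omega},\qquad F=R\prod_{\omega,p}\Delta_{\omega,p}.$$

By Cramer's rule, $F$ is a polynomial in $W$ of degree at most $b=mrn$.

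Let $\|W\|\le\gamma$. Then $f_{\omega,p}(W)$ and $\hat f_{\omega,p}(\mathcal C(W))$ differ by at most $\epsilon$, and both are bounded by $\Lambda=2/(1-\gamma)$. Each determinant is bounded by $2^n$. Subtracting the linear relation from $R$ gives

$$|F(W)|\le2^b\,r^m\,m\Lambda^m\epsilon\qquad\text{for }\|W\|\le\gamma.\tag{12}$$

**Step 2.** Set $\delta=1/(8mr)$. Define $W^\circ$ on the hubs by

$$W^\circ_{ii}=1,\qquad W^\circ_{ij}=\delta-q_{(i,j)}(j-i)\quad(i\ne j).$$

For every hub $i$ and every $l$, set

$$W^\circ_{i,l^+}=2^l,\qquad W^\circ_{l^+,i}=i,\qquad W^\circ_{i,l^-}=-2^li,\qquad W^\circ_{l^-,i}=1.$$

All remaining entries are zero. For any hubs $i$ and $j$, possibly equal,

$$\sum_{u\in U_p}W^\circ_{iu}W^\circ_{uj}=p(j-i).$$

Fix $\omega=(i,j)$ and $p$, and let $S=\{i,j\}\cup U_p$. Since $\lambda=0$, the matrix $J_z(W^\circ)$ is block triangular with diagonal blocks $I-W^\circ_{SS}$ and $I$. The block of $I-W^\circ_{SS}$ on $U_p$ is the identity, and its Schur complement is

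$$\begin{pmatrix}0&-y_{ij}(p)\\-y_{ji}(p)&0\end{pmatrix},\qquad y_{ij}(p)=\delta+(p-q_{(i,j)})(j-i).$$

Thus

$$f_{\omega,p}(W^\circ)=-\frac1{y_{ij}(p)},\qquad|\Delta_{\omega,p}(W^\circ)|=|y_{ij}(p)\,y_{ji}(p)|.$$

Here $y_{ij}(p)=\delta$ if $p=q_{(i,j)}$, and $|y_{ij}(p)|\ge1/2$ otherwise.

The term $\mathbf p=\mathbf q$ of $R(W^\circ)$ has modulus $\delta^{-m}$. The moduli of all the other terms sum to at most

$$(\delta^{-1}+2r)^m-\delta^{-m}\le(\mathrm e^{1/4}-1)\,\delta^{-m}.$$

So $|R(W^\circ)|\ge1$. Up to sign, the product of the determinants consists of $2mr$ factors of the form $y_{ij}(p)$, and exactly $2m$ of them equal $\delta$. Hence

$$|F(W^\circ)|\ge\delta^{2m}4^{-mr}.\tag{13}$$

**Step 3.** Every entry of $W^\circ$ has modulus at most $nr$, so $\|W^\circ\|\le n^2r$. By Chebyshev's extremal inequality, a real polynomial of degree at most $b$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2s)^b$ at any $s\ge1$. Apply this to $s\mapsto F\big(s\gamma W^\circ/(n^2r)\big)$ at $s=n^2r/\gamma$. With (12) and (13), we obtain

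$$\delta^{2m}4^{-mr}\le(4n^2r/\gamma)^b\,r^m\,m\Lambda^m\epsilon.$$

Now $m\le n^2$, $\log r\le n$ and $b\le n^3r$. It follows that $\epsilon>\exp(-C_\gamma n^4r)$ for a positive constant $C_\gamma$ depending only on $\gamma$. ∎

**Theorem 3.1 (recalled).** *If $\sum_{j=1}^{\alpha}n^{j+1}\le P_n\le n^{\alpha+1+o(1)}$, then $E_n(P_n,k)\le\varepsilon_{\alpha k}$. For fixed $k$ this is asymptotically tight within a factor of four. For $k\to\infty$ with $k=n^{o(1)}$, the exponent is tight.*

*Proof.* We prove the upper bound (Step 1), the lower bound at fixed depth (Step 2), and the lower bound at growing depth (Step 3).

**Step 1.** For $k=0$, put $Y=WD_z/\gamma$. Then

$$J^{-1}-\frac I{1-\gamma^2}=\frac\gamma{1-\gamma^2}\,(Y-\gamma I)(I-\gamma Y)^{-1},$$

which has norm at most $\varepsilon_0$ by Lemma A.1.

For $k\ge1$, Algorithm 1 corresponds to

$$G=\frac{I+c\rho Z}{1-c^2}\big[I+q_k(BZ)(\rho I+cZ)\big],\qquad q_k(x)=\sum_{t=1}^{k-1}\rho^{t-1}x^t+\frac{\rho^{k-1}x^k}{1-\rho^2}.$$

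A direct calculation gives

$$\frac x{1-\rho x}-q_k(x)=\frac{\rho^k}{1-\rho^2}\,x^k\,\frac{x-\rho}{1-\rho x}.$$

At $x=BZ$, the right side has norm at most $\rho^k/(1-\rho^2)$ by Lemma A.1. Then (5) and (3) yield

$$\|G-J^{-1}\|\le\frac{(1+c\rho)(c+\rho)}{(1-c^2)(1-\rho^2)}\,\rho^k=\varepsilon_k.$$

For general $\alpha$, cache all products $B_{i_0i_1}B_{i_1i_2}\cdots B_{i_{j-1}i_j}$ with $1\le j\le\alpha$. There are $\sum_{j=1}^\alpha n^{j+1}$ of them. For $t\le\alpha k$, each entry of $(BZ)^t$ is a signed sum of products of at most $k$ cached numbers. Using $q_{\alpha k}$ in place of $q_k$ proves (a).

**Step 2.** Write $K=\alpha k$, and consider a scheme with error $\epsilon$. We may assume $\epsilon\le1/(1-\gamma)$, since $\varepsilon_K$ is smaller than this. Lemma A.2 then applies with $\Lambda=2/(1-\gamma)$. Fix an integer $h\ge0$, and use the hard weights with $L=2h+K+1$.

For fixed $\delta\in(0,1)$, take $m=\lceil\delta N\rceil$. If $K<t\le L$, then $\beta_m\le n^{K-t+o(1)}\to0$. Since $\delta$ is arbitrary, (9) and the Cauchy–Schwarz inequality give

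$$\mathbb E_\pi\,\frac1N\sum_{i\in V_s}|\tau_i|=o(1)\qquad\text{whenever }t>K\text{ and }s+t\le L.\tag{14}$$

This estimate is uniform over the schemes considered.

Choose $i_0\in V_0$ uniformly and write $i_s=\pi^s(i_0)$. Define

$$x=\sum_{p=0}^h\rho^p\Big(\prod_{h-p<s\le h}z_{i_s}\Big)e_{i_{h-p}},\qquad y=\sum_{q=0}^h\rho^q\Big(\prod_{h<s\le h+K+q}z_{i_s}\Big)e_{i_{h+K+1+q}}.$$

Both vectors have squared norm $S_h=\sum_{p=0}^h\rho^{2p}$. The product of the signs in the $p$th term of $x$ and the $q$th term of $y$ is $\chi_{i_{h-p},t}(z)$, where $t=K+1+p+q$. By (7),

$$\mathbb E\,\langle y,J^{-1}x\rangle=\sum_{p,q}\rho^{p+q}\,\frac{c\rho^{K+p+q}}{1-c^2}=\frac{c\rho^K}{1-c^2}\,S_h^2,$$

where the expectation is over $\pi$, $i_0$ and $z$.

For each $\pi$, the neuron $i_{h-p}$ is uniform on $V_{h-p}$. So (14) gives $\mathbb E\langle y,Gx\rangle=o(1)$. Since $|\langle y,(J^{-1}-G)x\rangle|\le\epsilon S_h$ always, we obtain

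$$\epsilon\ge\frac{c\rho^K}{1-c^2}\,S_h-o(1).$$

Let $n\to\infty$ and then $h\to\infty$. By (3) and $\rho\le c<1$,

$$\liminf_{n\to\infty}E_n(P_n,k)\ge\frac{c\rho^K}{(1-c^2)(1-\rho^2)}=\frac{\varepsilon_K}{(1+c\rho)(1+\rho/c)}\ge\frac{\varepsilon_K}4.$$

This proves (b).

**Step 3.** Write $k=k_n$, fix $\delta>0$, and take $L=t=\lceil(\alpha+\delta)k\rceil$. Then $N=n^{1-o(1)}$. Suppose a scheme has error at most $c\rho^{t-1}/2$. With $\Lambda=2/(1-\gamma)$, equation (7) gives $\tau_i\ge c\rho^{t-1}/(2\Lambda)$ for every $i\in V_0$ and every $\pi$. Applying (8) with $S=V_0$ yields

$$\Big(\frac{c\rho^{t-1}}{2\Lambda}\Big)^2\le\beta_N\le n^{-(\delta-o(1))k}.$$

The left side is $\exp(-O(k))$, so this is impossible for large $n$. Hence $E_n(P_n,k)\ge c\rho^{t-1}/2$ for large $n$. Since $\delta$ is arbitrary, this and (a) prove (c). ∎

**Theorem 3.2 (recalled).** *Algorithm 1 descends uniformly if $\kappa<(1-\gamma)^2(\gamma\rho^k)^{-2}$. For fixed $k$, $P_n\le n^{2+o(1)}$ and large $n$, uniform descent is impossible if $\kappa\ge\kappa_{k+1}$, and descent is impossible if $\kappa\ge\kappa_{2k+2}$, where*

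$$\kappa_t\triangleq\frac4{(1-\gamma^2)(\gamma\rho^{t-1})^2}.$$

*Proof.* After the positive statement (Step 1), we show that descent determines the signs of certain entries of $G$ (Step 2). We then derive the two contradictions (Steps 3 and 4). Throughout, $x=J^{-\top}v$ and $y=G^\top v$.

**Step 1.** For Algorithm 1, $\|y-x\|\le\varepsilon_k\|v\|\le(1+\gamma)\varepsilon_k\|x\|$. Therefore

$$\|\hat g-g\|\le\eta\|g\|,\qquad\eta=\frac{\sqrt\kappa\,\gamma\rho^k}{1-\gamma}<1.$$

This gives (4) with $\mu=1-\eta$ and proves (a).

**Step 2.** Suppose $\kappa\ge\kappa_t$, and use the hard weights with $L=t$. Take $i\in V_0$, $j=\pi^t(i)$, $v=e_j$, and any pattern with $z_i=1$. Then $x$ is row $j$ of $J^{-1}$, and $y_i=G_{ji}$. By (6), $c+\rho\ge\gamma$ and $\rho\le c<\gamma$, we have

$$\chi_{i,t}(z)\,x_i\ge\gamma\rho^{t-1},\qquad\frac{\|x\|^2}{x_i^2}\le\frac1{\rho^{2t-2}}\Big(\frac1{(c+\rho)^2}+\frac1{1-\rho^2}\Big)\le\frac{\kappa_t}4.$$

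Consider

$$H=I-\frac{xx^\top}{\|x\|^2}+e_ie_i^\top.$$

Its extreme eigenvalues are $1\pm\zeta$, where $\zeta=(1-x_i^2/\|x\|^2)^{1/2}<1$. Thus $H\succ0$ and

$$\kappa(H)=\frac{(1+\zeta)^2}{1-\zeta^2}\le\frac{4\|x\|^2}{x_i^2}\le\kappa.$$

By Remark 2.1, there is an admissible instance with $M^\top M=H$. Since $Hx=x_ie_i$, this instance has $\langle g,\hat g\rangle=x_iy_i$ and $\|g\|^2=x_i^2$. Consequently, whenever $z_i=1$,

$$\chi_{i,t}(z)\,G_z(W_\pi)_{\pi^t(i),i}\ \begin{cases}>0&\text{if the scheme descends at }\kappa,\\ \ge\mu\gamma\rho^{t-1}&\text{if it does so }\mu\text{-uniformly.}\end{cases}\tag{15}$$

**Step 3.** Suppose the scheme descends $\mu$-uniformly, and take $t=k+1$. The second inequality in (4), with $H=I$, gives $\|G\|\le\Lambda=1/(\mu(1-\gamma))$.

The matrices $G_z(W)(I+Z)/2$ form another $(P_n,k)$-scheme with the same norm bound. Column $i$ of this scheme vanishes when $z_i=-1$. By (15), its correlations satisfy $\tau_i\ge\mu\gamma\rho^k/(2\Lambda)$ for all $i\in V_0$ and all $\pi$. Inequality (8) with $S=V_0$ now gives

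$$\Big(\frac{\mu\gamma\rho^k}{2\Lambda}\Big)^2\le\beta_N\le n^{-1+o(1)}.$$

This fails for large $n$, which proves (b).

**Step 4.** We use the following theorem of Forster (2002). If $\Sigma\in\{\pm1\}^{N_1\times N_2}$ and a real matrix $A$ satisfies $A_{pq}\Sigma_{pq}>0$ for all $p,q$, then $\operatorname{rank}A\ge\sqrt{N_1N_2}/\|\Sigma\|$.

Suppose the scheme descends, and take $t=2k+2$. Fix a bijection $j:V_0\to V_t$. Index rows by the $N_1=(N!)^{t-1}$ choices of $\pi$ with $\pi^t(i)=j(i)$ for all $i\in V_0$. Index columns by all tuples $\mathbf z=(z^{(i)})_{i\in V_0}$ of patterns that equal $1$ on $V_0$. Define

$$A_{\pi,\mathbf z}=\prod_{i\in V_0}G_{z^{(i)}}(W_\pi)_{j(i),i},\qquad\Sigma_{\pi,\mathbf z}=\prod_{i\in V_0}\chi_{i,t}(z^{(i)}).$$

By (15), $A$ has sign pattern $\Sigma$. Different rows of $\Sigma$ are different characters of the free signs, so they are orthogonal and $\|\Sigma\|=\sqrt{N_2}$.

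Each column of $A$ consists of the values of one polynomial of degree at most $Nk$ at the points $\mathcal C(W_\pi)$. Bounding the rank by the number of monomials, as in (10), gives

$$\Big(\mathrm e+\frac{\mathrm eP_n}N\Big)^{Nk}\ge\operatorname{rank}A\ge\sqrt{N_1}\ge\Big(\frac N{\mathrm e}\Big)^{N(k+1/2)}.$$

Taking $N$th roots gives $n^{k+o(1)}\ge n^{k+1/2-o(1)}$, which fails for large $n$. This proves (c). ∎

**Theorem 3.3 (recalled).** *Let $\lambda=0$. With cache size $an^2$, the least depth for error $\exp(-K_n)$ is $K_n^{1/a+o(1)}$, provided $\log K_n/\log n\to\infty$ and $\log K_n=o(n)$. For $P\ge n^2$, error zero requires $P\log_2(\mathrm e(k+1))\ge(2/27-o(1))n^3$. It is attainable with $P=an^2+1$ and $k\le n^{O(1)}2^{n/a}$.*

*Proof.* The lower bounds follow from Lemma A.3 (Step 1), and the upper bounds from writing exponents in a large base (Step 2).

**Step 1.** For (a), apply Lemma A.3 with $t=\lfloor\log_2(K_n/(C_\gamma n^4))\rfloor$. The hypotheses give $t=(1-o(1))\log_2K_n$ and $t=o(n)$, so $m=(1-o(1))n^2$. Then (11) gives $k\ge K_n^{1/a-o(1)}$.

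For (b), take $t=\lfloor n/6\rfloor$, for which $mt=(2/27-o(1))n^3$.

**Step 2.** Given an integer $D\ge1$, put $b=\lceil(D+1)^{1/a}\rceil$. Cache the $an^2$ numbers $(W_{ij})^{b^s}$ with $0\le s<a$. By writing each exponent in base $b$, we express every monomial in $W$ of degree at most $D$ as a product of at most $an^2b$ cached numbers.

For (a), apply this to the Neumann polynomial of degree $D=O_\gamma(K_n)$ that has error at most $\exp(-K_n)$. The resulting depth is $O(n^2K_n^{1/a})=K_n^{1/a+o(1)}$.

For (b), let $\Delta(W)=\prod_z\det J_z(W)$, which is nonzero when $\|W\|\le\gamma$. Each entry of $\Delta J_z^{-1}$ is a polynomial in $W$ of degree at most $D=n2^n$. Adding $1/\Delta(W)$ to the cache gives an exact scheme of depth at most $1+an^2b$. ∎

**Corollary 3.1 (recalled).** *For the ReLU layer $W\sigma(u)+d+\theta$, descent on all two-sample batches with linear losses forces $(P+n^2)\log_2(\mathrm e(k+2))\ge(2/27-o(1))n^3$.*

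*Proof.* We convert such a scheme into an exact one. Fix $W$ and put $A_z=G_z^\top J_z^\top$.

Given patterns $z,z'$ and $s>0$, choose two inputs whose fixed points at $\theta=0$ are $sz$ and $sz'$. Given $x,x'\in\mathbb R^n$, choose linear losses with gradients $J_z^\top x$ and $J_{z'}^\top x'$. The $\theta$-components of $g_1+g_2$ and $\hat g_1+\hat g_2$ are $x+x'$ and $A_zx+A_{z'}x'$. Their $W$-components are $O(s)$. Letting $s\to0$ in the descent hypothesis gives

$$\langle x+x',A_zx+A_{z'}x'\rangle\ge0\qquad\text{for all }x,x'.$$

Substituting $x'=w-x$ gives

$$\langle w,(A_z-A_{z'})x\rangle+\langle w,A_{z'}w\rangle\ge0\qquad\text{for all }x,w.$$

A linear function of $x$ that is bounded below must vanish. Hence $A_z=A_{z'}$, and we write $A(W)$ for the common value. Strict descent with $x'=0$ and $x\ne0$ gives $\langle x,Ax\rangle>0$, so $A$ is invertible.

It follows that $J_z^{-1}=G_zA^{-\top}$ for every $z$. Adding the entries of $A^{-\top}$ to the cache produces a $(P+n^2,k+1)$-scheme with error zero. Theorem 3.3(b) gives the stated inequality. ∎
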